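# Entropy selection in Wasserstein gradient flow for probability measure decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Wasserstein gradient flows for splitting a probability measure into $K$ groups are known to approach a first-order condition, but in one dimension every partition satisfies that condition. We show that an entropy inequality forces these flows much further. We consider a positive Lipschitz density on a bounded convex domain, prescribed group weights, and any $C^2$ pairwise loss. From every initial decomposition, the projected gradient flow with viscosity $\varepsilon$ brings a global optimality gap for the linearized loss down to $O((1/T+\varepsilon)^\beta)$ on time average. The exponent depends only on $K$ and the dimension. The gap contains a proximal term that vanishes for quadratic losses. Consequently, the vanishing-viscosity flow converges to the global optimum in semi-discrete optimal transport, and it accumulates only at centroidal power diagrams in variance-based clustering. So do bounded entropy solutions of the constraint controlled gradient flow with nonnegative multiplier. The main tool is a quantitative rigidity theorem in every dimension: a subharmonic function whose gradient is close to a finite set is close to a convex function.

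## 1 Introduction

Platforms routinely sort a population into groups, such as players into leagues or customers into segments. Han, Ryan and Tong (2024) model this task as optimization over decompositions of a probability measure and propose a Wasserstein gradient flow for it. In their experiments, intermingled particles separate into a few clean regions. Their convergence theorem gives a first-order condition, which is too weak to account for this. We identify a mechanism that does.

The following assumption is in force throughout.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is bounded, open and convex. The probability density $\pi$ is positive and Lipschitz on $\bar\Omega$. The weights $p_1,\dots,p_K$ are positive and sum to one. The kernels $\ell_1,\dots,\ell_K$ are symmetric and $C^2$ near $\bar\Omega\times\bar\Omega$.

**Definition 1 (Decomposition).** A vector $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$ of probability densities on $\Omega$ is a *decomposition* of $\pi$ if $\sum_kp_k\mu_k=\pi$. The set of decompositions is denoted $\mathcal P_{\pi,\mathbf p}$.

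**Problem 1 (Decomposition with prescribed weights).** Minimize
$$F(\boldsymbol\mu)=\sum_kp_k\iint\ell_k(x,y)\,d\mu_k(x)\,d\mu_k(y)\qquad\text{over }\boldsymbol\mu\in\mathcal P_{\pi,\mathbf p}.$$

With a common kernel, this is Problem 2 of Han et al. The marginal cost of placing an individual $x$ in group $k$ is the potential
$$V_k(x)=2\int\ell_k(x,y)\,d\mu_k(y).$$
We measure how far the loss is from quadratic by
$$M=2\max_{j,k}\ \max_{x,y,y'\in\bar\Omega}\|\nabla_x^2\ell_j(x,y)-\nabla_x^2\ell_k(x,y')\|_{\rm op}.$$
Then $\|\nabla^2(V_j-V_k)\|_{\rm op}\le M$ for every $\boldsymbol\mu$.

**Example 1 (League design).** Skills lie in $\Omega=(a,b)$ with $a>0$. The *Elo loss* has kernel $\ell_k(x,y)=(\frac{x}{x+y}-\frac12)^2$.

**Example 2 (Generalized clustering).** The *variance loss* has kernel $\ell_k(x,y)=\langle x-y,W(x-y)\rangle$, where $W$ is symmetric and possibly indefinite. Here $M=0$.

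**Example 3 (Semi-discrete optimal transport).** For distinct sites $y_1,\dots,y_K$, take $\ell_k(x,y)=\frac12(|x-y_k|^2+|y-y_k|^2)$. Problem 1 is then the quadratic transport problem from $\pi$ to $\sum_kp_k\delta_{y_k}$. Again $M=0$.

### 1.1 Literature review

The constraint controlled gradient flow (CCGF) originates with Liu, Tong and Liu (2021). For decompositions, Han et al. prove exponential approach to feasibility and an $O(T^{-1/2})$ bound on the smallest projected gradient up to time $T$. For quadratic costs, optimal assignments with prescribed masses are power diagrams (Aurenhammer, Hoffmann and Aronov, 1998). A small projected gradient does not imply closeness to a power diagram.

The same obstacle arises for other flows that preserve marginals. The rearrangement flow of Angenent, Haker and Tannenbaum (2003), studied further by Brenier (2009), is stationary at every gradient map. Nguyen and Nguyen (2020) prove convergence for data near the gradient of a strictly convex function. Conforti, Lacker and Pal (2023) add noise and prove convergence to the entropic optimum at each fixed temperature. They obtain rates at high temperature and for Gaussian marginals, and observe that their noiseless dynamics has many non-optimal equilibria. Our bounds allow arbitrary initial data and do not deteriorate as the noise vanishes.

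Our flows are also multiphase Darcy flows (Cancès, Gallouët and Monsaingeon, 2017). For two phases under gravity they reduce to the relaxed porous media equation of Otto (1999), for which Castro, Faraco and Gebhard (2023) construct entropy solutions. For related two-species cross-diffusion systems, existence has recently been proved in one dimension (Skrzeczkowski, 2026) and on tori of any dimension (arXiv:2612.28232). Weak solutions need not be unique (Elbar and Parker, 2026). The entropy we use is the usual mixing entropy. Our contribution concerns what it implies at large times.

In the plane, Bergkvist and Rullgård (2002) showed by complex analysis that a subharmonic function with finitely many gradient values is convex; see also Borcea and Bøgvad (2009). We need a stable version in all dimensions, with gradient values that vary in space. Its form is modeled on the rigidity estimate of Friesecke, James and Müller (2002).

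### 1.2 Our contributions

First, we prove this rigidity theorem with a polynomial modulus (Theorem 1). Second, we show that along any bounded curve satisfying the entropy inequality, a small first-order residual over a time window forces a small *global* gap for the linearized problem, with proximal coefficient $M$ (Theorem 2). Third, we deduce polynomial convergence rates. They are unconditional for the viscous projected flow and its vanishing-viscosity limits (Theorem 3). For the CCGF with nonnegative multiplier they hold for every bounded entropy solution (Theorem 4).

In Example 3 the limit is the global optimum. In Examples 1 and 2 the objective need not be convex. There we determine the structure of all limit points, but do not claim that they are always global optima.

Section 2 states the rigidity theorem. Section 3 introduces the entropy inequality, and Section 4 the optimality gap. Section 5 contains the convergence theorems, Section 6 applies them to the examples, and Section 7 concludes. Proofs are in the appendix.

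## 2 Structural results and interpretation

Call a decomposition *first-order stationary* if there is a pressure $P\in H^1(\Omega)$ with
$$\nabla V_k+\nabla P=0\quad\mu_k\text{-a.e., for every }k.\tag{1}$$
This implies the optimality condition of Han et al., because their tangent vectors $(\phi_k)$ satisfy $\sum_kp_k\nabla\cdot(\mu_k\phi_k)=0$.

**Example 4 (Spurious stationary points).** Let $d=1$. Take any measurable partition with $\pi(S_k)=p_k$, and set $p_k\mu_k=\pi1_{S_k}$. Then (1) holds with $P'=-\sum_k1_{S_k}V_k'$. Partitions are weakly dense in $\mathcal P_{\pi,\mathbf p}$, so (1) gives no information about the objective value. Similarly, in Example 3 with $K=2$ and any $d$, every feasible arrangement of slabs orthogonal to $y_1-y_2$ satisfies (1).

What distinguishes an optimal assignment is a lower bound on the whole Hessian of $P$. The dynamics will supply only a lower bound on its trace. The next theorem shows that, with finitely many groups, the trace suffices.

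**Theorem 1 (Rigidity).** Let $0\le m\le A$. Let $g_1,\dots,g_K\in C^2(\bar\Omega)$ satisfy $|\nabla g_k|\le A$ and $-mI\preceq\nabla^2g_k\preceq AI$. Suppose that $U\in W^{1,1}(\Omega)$ and $\delta\in(0,1]$ satisfy
$$\Delta U\ge-A\ \text{ in distributions},\qquad\int_\Omega\min_k|\nabla U-\nabla g_k|\,dx\le\delta .$$
Then there is a $C$-Lipschitz function $Q$ on $\Omega$ such that $Q+\frac m2|x|^2$ is convex and
$$\int_\Omega|\nabla U-\nabla Q|\,dx\le C\delta^\beta .$$
Here $\beta>0$ depends only on $d$ and $K$, and $C$ depends only on $\Omega$, $K$ and $A$.

For affine $g_k$ we may take $m=0$, so that $Q$ is convex. No separation between the $\nabla g_k$ is required, which matters because group means may collide during a flow. Dependence on $K$ is unavoidable: the gradient of the harmonic function $x_1^2-x_2^2$ lies within $O(K^{-1/d})$ of a $K$-point set.

From now on, $\beta\in(0,1]$ denotes exponents depending only on $d$ and $K$. Constants $C$ may depend on the data in Assumption 1 and on the parameters $\kappa_k$, $q_{\max}$, $\alpha$ introduced below. They never depend on the viscosity, the time or the initial state. Both $\beta$ and $C$ may change from line to line.

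## 3 Preliminaries on gradient flow and entropy

For densities $\mu_k$, feasible or not, put
$$q_k=p_k\mu_k/\pi,\qquad\bar q=\sum_kq_k.$$
Feasibility means $\bar q=1$. We write $\|v\|_\mu^2=\int|v|^2d\mu$ and $\operatorname{div}_\pi G=\nabla\cdot G+G\cdot\nabla\log\pi$.

Suppose that a weakly continuous curve solves the no-flux continuity equations
$$\partial_t\mu_k+\nabla\cdot(\mu_kv_k)=0,\tag{2}$$
tested against $C^1(\bar\Omega)$, with $\|v_k\|_{\mu_k}$ locally square integrable in time. Then, by Ambrosio, Gigli and Savaré (2005, Theorem 8.3.1),
$$W_2(\mu_k(s),\mu_k(t))\le\int_s^t\|v_k\|_{\mu_k}.\tag{3}$$

Fix mobilities $\kappa_k>0$. The metric of Han et al. corresponds to $\kappa_k=p_k$. The mixing entropy and its flux are
$$\eta=\sum_k\kappa_k^{-1}(q_k\log q_k-q_k),\qquad G=\sum_k\kappa_k^{-1}(q_k\log q_k)\,v_k .$$

**Definition 2 (Admissible curve).** A solution of (2) as above is *admissible* if $\bar q\le q_{\max}$ and
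$$\partial_t\eta+\operatorname{div}_\pi G+\sum_k\nabla V_k\cdot\nabla q_k\le0\tag{E}$$
in distributions on $(0,\infty)\times\Omega$. Here $\nabla V_k\cdot\nabla q_k$ means $\nabla\cdot(q_k\nabla V_k)-q_k\Delta V_k$.

The pressure does not appear in (E). At a motionless interface between groups $j$ and $k$, with normal $n$ pointing into group $k$, the inequality says $(\nabla V_k-\nabla V_j)\cdot n\le0$. Thus exchanging neighbors across the interface is not profitable. An admissible curve need not have any interfaces, however, and its densities may oscillate at all scales.

The first-order *residual* of a curve is
$$\mathcal R(t)=\sum_k\|v_k\|^2_{\mu_k}+\int(\bar q-1)^2d\pi+\inf_{P\in H^1}\int\Big(\sum_kq_k|\nabla V_k+\nabla P|^2+1_{\{\bar q\le1/2\}}|\nabla P|^2\Big)d\pi .$$
The three terms measure speed, infeasibility and failure of (1).

## 4 Optimality condition

**Definition 3 (Global gap).** With $V_k$ computed from $\boldsymbol\mu$, let
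$$\operatorname{Gap}(\boldsymbol\mu)=\Big(\sup_{\boldsymbol\nu\in\mathcal P_{\pi,\mathbf p}}\sum_kp_k\Big[\int V_k\,d(\mu_k-\nu_k)-M\,W_2^2(\mu_k,\nu_k)\Big]\Big)_+ .$$

The supremum ranges over all decompositions, however distant. When $M=0$, it is the Frank–Wolfe gap. Since $\Omega$ is bounded, the gap is bounded and is Lipschitz with respect to $\max_kW_2(\mu_k,\mu_k')$.

**Proposition 1.** Every solution of Problem 1 has zero gap. If $\boldsymbol\mu$ is any decomposition with zero gap, then:

(i) Condition (1) holds with a Lipschitz semiconvex pressure.

(ii) If $M=0$, there are constants $c_k$ such that $\mu_k$ is concentrated on the convex cell
$$S_k=\{x\in\Omega:V_k(x)-c_k\le V_j(x)-c_j\text{ for all }j\}.$$
If, in addition, no two potentials differ by a constant, then $p_k\mu_k=\pi1_{S_k}$.

## 5 Convergence of constrained gradient flows

### 5.1 From the residual to the global gap

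**Theorem 2.** Every admissible curve has the following properties.

(i) If $I$ is an interval of length $\tau\ge1$ and $\int_I\mathcal R\,dt\le\tau^{-3}$, then $\operatorname{Gap}(\boldsymbol\mu(t))\le C\tau^{-\beta}$ for all $t\in I$.

(ii) For every $T\ge1$,
$$\frac1T\int_0^T\operatorname{Gap}(\boldsymbol\mu(t))\,dt\le C\Big(\frac{1+\int_0^T\mathcal R\,dt}{T}\Big)^{\beta}.$$

**Remark 1.** The theorem fails without (E), since the motionless partitions of Example 4 have $\mathcal R=0$. The proximal term in the gap is also needed in general. Let $\pi$ be uniform on $(-2,2)$, with $V_1=(x^2-1)^2$ and $V_2=0$ up to constants. If group 1 fills $(\frac12,\frac32)$, the motionless curve is admissible and has $\mathcal R=0$, although group 1 does not use the well at $-1$.

### 5.2 The projected flow

**Definition 4 (Projected flow).** Let $\varepsilon\in(0,1]$. The *projected flow with viscosity $\varepsilon$* is (2) with
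$$v_k=-\kappa_k\nabla(V_k+P)-\varepsilon\nabla\log q_k,\qquad\sum_kp_k\mu_k=\pi .$$
We require $q_k\ge0$, $q_k\in C([0,\infty);L^2)$, and $q_k,P\in L^2_{\rm loc}([0,\infty);H^1)$. The flux is understood as $q_kv_k=-\kappa_kq_k\nabla(V_k+P)-\varepsilon\nabla q_k$.

A *vanishing-viscosity flow* is a limit in $W_2$, locally uniform in time, of projected flows with $\varepsilon\to0$.

**Theorem 3.** Let $\boldsymbol\mu(0)$ be any decomposition.

(i) A projected flow exists for every $\varepsilon\in(0,1]$, and a vanishing-viscosity flow exists.

(ii) Every projected flow satisfies, for all $T\ge1$,
$$\frac1T\int_0^T\operatorname{Gap}(\boldsymbol\mu(t))\,dt\le C\Big(\frac1T+\varepsilon\Big)^\beta .$$

(iii) Every vanishing-viscosity flow satisfies this bound with $\varepsilon=0$. Along it, $F$ is nonincreasing and $\operatorname{Gap}(\boldsymbol\mu(t))\to0$ as $t\to\infty$.

We neither use nor prove uniqueness, or that the limit solves the inviscid equation.

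### 5.3 The constraint controlled flow

The CCGF replaces the exact constraint by a controlled penalty. Let $s=\nabla\log\bar q$ and $\mathrm{KL}=\int\bar q\log\bar q\,d\pi$, and fix $\alpha>0$. We use the version with nonnegative multiplier described in Remark 1 of Han et al.

**Definition 5 (Entropy solution of the CCGF).** A *bounded entropy solution* is an admissible curve, with $\kappa_k=p_k$ and $\sqrt{\bar q}\in L^2_{\rm loc}([0,\infty);H^1)$, whose velocities are
$$v_k=-p_k(\nabla V_k+\lambda s),\qquad\lambda=\Big(\frac{\alpha\mathrm{KL}-\sum_kp_k^2\langle\nabla V_k,s\rangle_{\mu_k}}{\sum_kp_k^2\|s\|_{\mu_k}^2}\Big)_+ .$$
We set $\lambda=0$ if the denominator vanishes.

For smooth positive solutions, the left side of (E) equals $-\lambda|\nabla\bar q|^2/\bar q$, so (E) holds automatically. As in Han et al., the following result presupposes a solution.

**Theorem 4.** Every bounded entropy solution of the CCGF satisfies $\mathrm{KL}(t)\le e^{-\alpha t}\mathrm{KL}(0)$,
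$$\frac1T\int_0^T\operatorname{Gap}(\boldsymbol\mu(t))\,dt\le CT^{-\beta}\quad(T\ge1),\qquad\lim_{t\to\infty}\operatorname{Gap}(\boldsymbol\mu(t))=0 .$$

## 6 Applications

A *limit point* will mean a $W_2$-accumulation point, as $t\to\infty$, of a vanishing-viscosity flow or of a bounded entropy solution of the CCGF. Limit points exist by compactness. By Theorems 3 and 4, they are decompositions with zero gap.

### 6.1 Semi-discrete optimal transport

**Corollary 1 (Global convergence).** In Example 3, the optimal partition $(S_k)$ is the only limit point. Every projected flow satisfies, for $T\ge1$,
$$F(\boldsymbol\mu(T))-\min F+\sum_k\|q_k(T)-1_{S_k}\|_{L^1(\pi)}\le C(T^{-1}+\varepsilon)^\beta .$$
Every vanishing-viscosity flow satisfies the same bound with $\varepsilon=0$.

### 6.2 Clustering

**Corollary 2.** Under the variance loss, every limit point is a centroidal power diagram. That is, if $m_k$ is the mean of $\mu_k$, there are constants $c_k$ such that $\mu_k$ is concentrated on the convex cell where $k$ minimizes
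$$j\mapsto\langle x-m_j,W(x-m_j)\rangle-c_j .$$
Groups $j$ and $k$ can overlap only if $Wm_j=Wm_k$.

So a limit point cannot be improved by any reassignment of the population to its current centers. Only the finite-dimensional choice of centers can be suboptimal.

Sometimes this already gives global optimality. Let $\pi$ be radial on a ball, with $K=2$ and $W=I$. Then $F=\text{const}-2p_1p_2|m_1-m_2|^2$. A vanishing-viscosity flow starting with $m_1\ne m_2$ therefore has only half-space partitions as limit points. By symmetry and Proposition 1, all of these are optimal.

### 6.3 Case study: league design

**Corollary 3.** Under the Elo loss, take any limit point and merge leagues that have identical skill distributions. The resulting leagues partition $\Omega$, and each is a finite union of intervals, up to null sets.

By contrast, condition (1) allows leagues to be arbitrary measurable sets.

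## 7 Conclusion

With finitely many groups on a convex domain, one entropy inequality upgrades first-order convergence to a global optimality condition for the linearized loss, with a proximal term for nonquadratic losses. The rate is polynomial and uniform in the viscosity.

The exponent produced by the proof is small, and the sharp rate remains open. We have not treated unbounded supports or variable weights. It would also be valuable to know whether generic trajectories in Example 2 avoid those centroidal power diagrams that are saddle points.

# Appendix: Omitted proofs

## A.1 Proofs of Section 2

Let $\Omega_h$ be the set of points of $\Omega$ at distance more than $h$ from the boundary. It is convex, and $|\Omega\setminus\Omega_h|\le Ch$.

Let $\zeta$ be a smooth radial probability density supported in the unit ball, and let $\omega$ be the probability density proportional to $e^{-|x|}$. Write $\zeta_r=r^{-d}\zeta(\cdot/r)$, and similarly $\omega_r$. For either of these kernels $\varrho$, the field
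$$N_\varrho(x)=\frac{x}{|\mathbb S^{d-1}||x|^d}\int_{|y|>|x|}\varrho(y)\,dy$$
is curl-free, has divergence $\delta_0-\varrho$, and has $L^1$ norm $\int|y|\varrho$. Hence
$$\nabla w-\varrho*\nabla w=N_\varrho*\Delta w.\tag{A.1}$$
We abbreviate $N_r=N_{\zeta_r}$. This field is supported in the ball of radius $r$, and $\|N_r\|_1\le r$.

### A.1.1 A local estimate

**Lemma A.1.** Let $\mathcal A\subset\mathbb R^d$ consist of at most $K$ points of norm at most $A$. Suppose that $w\in C_c^\infty(\mathbb R^d)$ and $\delta\in(0,1]$ satisfy
$$\int e^{-|x|}\big(\operatorname{dist}(\nabla w,\mathcal A)+(\Delta w)_-\big)\,dx\le\delta.$$
Then, for every unit vector $\xi$,
$$\int e^{-|x|}\partial_{\xi\xi}w\,dx\ge-C(d,K,A)\,\delta^{\beta_0},$$
where $\beta_0=\beta_0(d,K)\in(0,1]$.

By mollification, the lemma also holds for compactly supported $w\in W^{1,1}$ whose Laplacian is a finite measure.

The idea is that finiteness of $\mathcal A$ makes the Laplacian control the whole Hessian. Then $w$ is almost a subsolution of nearby elliptic operators too. Repeating this observation deforms $\Delta$ towards $\partial_{\xi\xi}$.

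*Proof.* Assume that $\xi$ is the first coordinate vector. In Steps 1–4, constants depend only on $d$ and $K$.

We work with triples $(w,\mathcal A,\Phi)$, where $\Phi>0$ is integrable and $|\nabla\Phi|\le\Phi$. Initially $\Phi=e^{-|x|}$. Put
$$u=\nabla w,\qquad D_yu=u(\cdot+y)-u,\qquad\|f\|_\varphi=\int\varphi|f|,\qquad\rho=\|\operatorname{dist}(u,\mathcal A)\|_\Phi,$$
and define
$$\mathcal T_r=\{\varphi\text{ locally Lipschitz}:0\le\varphi\le\Phi,\ |\nabla\varphi|\le\varphi/r\},\qquad O_r(\varphi)=\frac1r\sup_{|y|\le r}\|D_yu\|_\varphi .$$
Say that the triple has property $\mathsf P(B,r,\theta)$ if $\rho\le r\theta$ and
$$O_r(\varphi)\le B\Big(\int\varphi\,\Delta w+\theta\Big)\quad\text{for all }\varphi\in\mathcal T_r .$$
In particular, this property gives $\int\varphi\Delta w\ge-\theta$ on $\mathcal T_r$.

Let $\varphi\in\mathcal T_R$ and $r\le R$. Translation by $y$ changes $\|\cdot\|_\varphi$ by a factor at most $e^{|y|/R}$. Splitting $y$ into $\lceil|y|/r\rceil$ steps gives
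$$\|D_yu\|_\varphi\le(|y|+r)e^{|y|/R}O_r(\varphi),\qquad\text{so}\qquad O_R(\varphi)\le6\,O_r(\varphi).\tag{A.2}$$
Consequently, if a kernel $\mathcal K$ has mean zero and is supported in the ball of radius $3R$, then
$$\|\mathcal K*u\|_\varphi\le CR\|\mathcal K\|_1O_R(\varphi).\tag{A.3}$$

**Step 1: a reverse Poincaré inequality.** We claim that, for $\varphi\in\mathcal T_R$,
$$R\,O_R(\varphi)\le C\big(\|u-\zeta_R*u\|_\varphi+\rho\big).\tag{A.4}$$

Among any $a_0,\dots,a_K\in\mathcal A$, two coincide. So some consecutive block of the differences $a_{j+1}-a_j$ has average zero. Comparing $a_1-a_0$ with this average gives
$$|a_1-a_0|\le\sum_{j=0}^{K-2}|a_{j+2}-2a_{j+1}+a_j| .$$
Apply this with $a_j$ a point of $\mathcal A$ nearest to $u(x+jy)$, and integrate against $\varphi$. For $|y|\le s\le R$ we obtain
$$\|D_yu\|_\varphi\le C(\|D_y^2u\|_\varphi+\rho).$$
The kernel $D_y^2\zeta_R$ has mean zero and $L^1$ norm at most $Cs^2/R^2$. By (A.3),
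$$\|D_y^2u\|_\varphi\le C\|u-\zeta_R*u\|_\varphi+C(s^2/R)\,O_R(\varphi).$$
Together with (A.2), this yields
$$sO_R(\varphi)\le6sO_s(\varphi)\le C\big(\|u-\zeta_R*u\|_\varphi+\rho\big)+C(s/R)\,sO_R(\varphi).$$
Choosing $s/R$ to be a small constant proves (A.4).

**Step 2: the initial triple.** Let $r\le1$ and $\varphi\in\mathcal T_r$. By (A.1) and (A.4),
$$O_r(\varphi)\le C(\|\Delta w\|_\varphi+\delta/r)\le C\Big(\int\varphi\Delta w+3\delta/r\Big).$$
Thus $\mathsf P(B_0,r,3\delta/r)$ holds whenever $B_0=B_0(d,K)\ge2$ is large enough.

**Step 3: resetting the constant.** We claim that $B_0$ can be chosen so that, for every triple and every $B\ge2$,
$$\mathsf P(B,r,\theta)\ \Longrightarrow\ \mathsf P(B_0,Br,2^{d+1}\theta).\tag{A.5}$$

Let $R=Br$ and $\varphi\in\mathcal T_R\subset\mathcal T_r$. Put $Z=\int\varphi\Delta w+2^{d+1}\theta$, so that $Z\ge\theta$. Since $R\ge2r$, (A.2) and the hypothesis give
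$$\|u-\omega_r*u\|_\varphi\le Cr\,O_r(\varphi)\le CRZ.\tag{A.6}$$

Let $f=\omega_r*\Delta w$ and $\psi=2^{-d}\omega_r*(\varphi1_{\{f<0\}})$. We have $|\nabla\omega_r|=\omega_r/r$ and $\int\omega_r(y)e^{|y|/(2r)}dy=2^d$. Hence $\psi\in\mathcal T_r$, and
$$\int\varphi f_-=-2^d\int\psi\,\Delta w\le2^d\theta .$$
Integration by parts gives
$$\int\varphi f=\int\varphi\Delta w+\int\nabla\varphi\cdot(u-\omega_r*u).$$
With (A.6), these two formulas show that $\|f\|_\varphi\le CZ$. By (A.1),
$$u-\zeta_R*u=(u-\omega_r*u)-\zeta_R*(u-\omega_r*u)+N_R*f .$$
Therefore $\|u-\zeta_R*u\|_\varphi\le CRZ$. Also $\rho\le r\theta\le RZ$. Now (A.4) gives $O_R(\varphi)\le CZ$, with $C$ independent of $B$. This proves (A.5).

**Step 4: deforming the operator.** Suppose that $\mathsf P(B_0,r,\theta)$ holds. For $\varphi\in\mathcal T_r$,
$$\Big|\int\varphi\,\partial_{ii}w\Big|=\Big|\int\varphi\,(\partial_i\zeta_r)*u_i-\int\partial_i\varphi\,(u_i-\zeta_r*u_i)\Big|\le C\,O_r(\varphi).$$
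So we can fix $\sigma=\sigma(d,K)\in[\frac12,1)$ close enough to $1$ that the operator $L=\partial_{11}+\sigma^2\sum_{i>1}\partial_{ii}$ satisfies
$$\int\varphi\,Lw+\theta\ge\frac{O_r(\varphi)}{B_0}-Cd(1-\sigma^2)O_r(\varphi)\ge\frac{O_r(\varphi)}{2B_0}.$$

Let $\Sigma=\operatorname{diag}(1,\sigma,\dots,\sigma)$. Use primes for the new triple $(w\circ\Sigma,\Sigma\mathcal A,\Phi\circ\Sigma)$. Then $\Delta w'=(Lw)\circ\Sigma$ and $\rho'\le2^d\rho$. If $\varphi'\in\mathcal T'_{2r}$, then $\varphi=\varphi'\circ\Sigma^{-1}$ belongs to $\mathcal T_r$. Since $\Sigma$ is a contraction,
$$O'_{2r}(\varphi')\le6O'_r(\varphi')\le\frac{6\,O_r(\varphi)}{\det\Sigma}\le12B_0\Big(\int\varphi'\Delta w'+2^d\theta\Big).$$
The new triple therefore has $\mathsf P(12B_0,2r,2^d\theta)$. By Step 3, it has $\mathsf P(B_0,24B_0r,2^{2d+1}\theta)$.

**Step 5: iteration.** Start from Step 2 with $r=(24B_0)^{-n}$, and apply Step 4 a total of $n$ times. The final triple has $\mathsf P(B_0,1,3\Lambda^n\delta)$, where $\Lambda=2^{2d+1}\cdot24B_0$. Its weight $\Phi\circ\Sigma^n$ belongs to its own class $\mathcal T_1$. Testing with this weight and changing variables back gives
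$$\int e^{-|x|}\Big(\partial_{11}w+\sigma^{2n}\sum_{i>1}\partial_{ii}w\Big)\ge-3\Lambda^n\delta .$$
Moreover,
$$\Big|\int e^{-|x|}\partial_{ii}w\Big|\le\int e^{-|x|}|\nabla w|\le C(1+A).$$
Hence $\int e^{-|x|}\partial_{11}w\ge-3\Lambda^n\delta-C(1+A)\sigma^{2n}$. Taking the largest $n\ge0$ with $\Lambda^n\le\delta^{-1/2}$ proves the lemma. ∎

### A.1.2 Proof of Theorem 1

We may assume that $\delta$ is small, since otherwise $Q=0$ works. Normalize $\int U=0$, so that $\|U\|_{W^{1,1}}\le C$. Set
$$r=\delta^{1/(d+1)},\qquad h=r^{\beta_0/(2d+10)}.$$
Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\Omega_h$, with $|\nabla^j\chi|\le Ch^{-j}$ for $j=1,2$. Testing the nonnegative measure $\Delta U+A$ with $\chi$ gives
$$|\Delta U|(\Omega_h)\le C+\int|\nabla\chi||\nabla U|\le C(1+\delta/h)\le C.\tag{A.7}$$

**Step 1: a Hessian bound at scale $r$.** Let $U_0=\chi U$ and $U_1=\omega_r*U_0$. Then $U_1\in C^2$. We have $\Delta U_0\ge-A\chi-b$, where $b\ge0$ vanishes on $\Omega_h$ and $\|b\|_1\le Ch^{-2}$. Since $\Delta U_0$ has total mass zero, its total variation is at most $Ch^{-2}$. By (A.1),
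$$\|\nabla U_1-\nabla U_0\|_1\le Crh^{-2}.\tag{A.8}$$

For $x_0\in\Omega_{2h}$, apply Lemma A.1 to $w(y)=U_0(x_0+ry)/r$ and $\mathcal A=\{\nabla g_k(x_0)\}_k$. The integral in its hypothesis is at most
$$C\big(r+r^{-d}\delta+r^{-d}h^{-2}e^{-h/(2r)}\big)\le Cr .$$
The first term accounts for the variation of $\nabla g_k$ and the bound $\Delta U\ge-A$. The last accounts for the complement of $\Omega_h$. It follows that
$$\nabla^2U_1\succeq-Cr^{\beta_0-1}I,\qquad|\nabla U_1|\le C\qquad\text{on }\Omega_{2h}.\tag{A.9}$$

**Step 2: improvement along lines.** Fix a unit vector $\xi$. On a chord $t\mapsto x+t\xi$ of $\Omega_{2h}$, put
$$\phi(t)=\partial_\xi U_1(x+t\xi)+mt,\qquad b_k(t)=\partial_\xi g_k(x+t\xi)+mt .$$
Each $b_k$ is nondecreasing. Suppose that $\phi(t_1)-\phi(t_2)=\theta>0$ for some $t_1<t_2$. For $y\in(\phi(t_2),\phi(t_1))$, let $t(y)$ be the first time after $t_1$ at which $\phi=y$.

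The map $t(y)$ is decreasing, so $y-b_k(t(y))$ increases at least at unit rate. Thus $\min_k|y-b_k(t(y))|\ge\theta/(4K)$ outside a set of $y$ of measure at most $\theta/2$. By Sard's theorem, $\phi'(t(y))<0$ for almost every $y$. The area formula and (A.9) now give
$$\frac{\theta^2}{8K}\le\int\min_k|\phi-b_k|\,(\phi')_-\,dt\le Cr^{\beta_0-1}\int\min_k|\nabla U_1-\nabla g_k|\,dt .$$

Let $\Theta(x)\ge0$ be the supremum of such drops $\theta$ on the chord through $x$, or zero if there are none. Integrating over chords and using (A.8),
$$\int_{\Omega_{2h}}\Theta^2\le Cr^{\beta_0-1}(\delta+rh^{-2})\le Ch^{2d+8}.$$

**Step 3: construction of $Q$.** Let $U_2=\zeta_h*U_1$. For $x\in\Omega_{4h}$,
$$\partial_\xi U_2(x+h^3\xi)-\partial_\xi U_2(x)\ge-mh^3-\zeta_h*\Theta(x)\ge-mh^3-Ch^4 .$$
By (A.9), $|\nabla^3U_2|\le Ch^{-2}$ on $\Omega_{3h}$. Since $\xi$ was arbitrary, Taylor's formula gives $\nabla^2U_2\succeq-(m+Ch)I$ on $\Omega_{4h}$. By (A.1), (A.7) and (A.8),
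$$\|\nabla U_2-\nabla U\|_{L^1(\Omega_{4h})}\le Crh^{-2}+Ch\le Ch .$$

The function $U_2+\frac12(m+Ch)|x|^2$ is convex on $\Omega_{4h}$ and has bounded gradient there. Extend it to $\mathbb R^d$ as the supremum of its tangent planes, and subtract $\frac m2|x|^2$ to define $Q$. The layer $\Omega\setminus\Omega_{4h}$ contributes at most $Ch+\delta$ to $\int|\nabla U-\nabla Q|$. The whole integral is therefore at most $Ch=C\delta^\beta$. ∎

## A.2 Proofs of Section 4

**Proof of Proposition 1.** If $\boldsymbol\mu$ is optimal, differentiating $F((1-t)\boldsymbol\mu+t\boldsymbol\nu)$ at $t=0$ gives $\sum_kp_k\int V_k\,d(\nu_k-\mu_k)\ge0$ for all feasible $\boldsymbol\nu$. So the gap is zero.

Now let $\boldsymbol\mu$ be a decomposition with zero gap. Consider transporting the measure $\sum_kp_k\mu_k\otimes\delta_k$ to $\pi$ at cost
$$c((x,k),y)=V_k(y)+M|x-y|^2 .$$
Every transport plan determines a decomposition $\boldsymbol\nu$ and costs at least $\sum_kp_k(\int V_kd\nu_k+MW_2^2(\mu_k,\nu_k))$. Zero gap therefore implies that the plan $y=x$ is optimal.

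By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a function
$$P(y)=\max_{x,k}\big[\psi(x,k)-c((x,k),y)\big]$$
such that, for $\mu_k$-almost every $x$, the pair $(x,k)$ attains the maximum at $y=x$. As a maximum of functions with uniformly bounded first and second derivatives, $P$ is Lipschitz and semiconvex. For these $x$ and all $y$,
$$(P+V_k)(y)\ge(P+V_k)(x)-M|x-y|^2 .$$
At points of differentiability this gives (1), proving (i).

If $M=0$, set $c_k=\min(P+V_k)$. Then $V_k-c_k=-P\le V_j-c_j$ holds $\mu_k$-almost everywhere. The differences $V_j-V_k$ are affine, so the cells are convex. Two cells meet in a null set unless the corresponding difference is constant. This proves (ii). ∎

## A.3 Proofs of Section 5

### A.3.1 Proof of Theorem 2

**(i)** Put $\delta=1/\tau$. We may assume that $\delta$ is small. For a function of time with values in a space $X$, write
$$[f]_X=\Big(\frac1\tau\int_I\|f\|_X^2\,dt\Big)^{1/2},\qquad[f]=[f]_{L^2(\Omega)}.$$
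The time average of $\mathcal R$ is at most $\delta^4$. By (3), for $s,t\in I$,
$$W_2(\mu_k(s),\mu_k(t))+\|\nabla V_k(s)-\nabla V_k(t)\|_\infty\le C\delta.\tag{A.10}$$

Fix $t_0\in I$. Let $V_k^0=V_k(t_0)$ and define the bounded field $u=-\sum_kq_k\nabla V_k^0$. Choose $P(t)$ measurably, with mean zero, within $\delta^4$ of the infimum in $\mathcal R(t)$.

**Step 1: three estimates.** On $\{\bar q>1/2\}$ we have
$$u-\nabla P=\frac{\bar q-1}{\bar q}\,u-\frac1{\bar q}\sum_kq_k(\nabla V_k^0+\nabla P).$$
On the complement, $1\le2|\bar q-1|$, and $\mathcal R$ controls $\nabla P$. With (A.10), this gives
$$[u-\nabla P]+\sum_k\big[\sqrt{q_k}\,(u+\nabla V_k^0)\big]+\big[\min_k|u+\nabla V_k^0|\big]\le C\delta.\tag{A.11}$$

Since $\partial_tq_k=-\operatorname{div}_\pi(q_kv_k)$ and $\nabla V_k^0$ is Lipschitz,
$$[\partial_tu]_{H^{-1}}\le C\delta^2.\tag{A.12}$$

Finally, $|\eta|\le C$ and $|G|\le C\sum_k\sqrt{q_k}|v_k|$. Put $z=\operatorname{div}_\pi G+\nabla\cdot\sum_kq_k\nabla(V_k-V_k^0)$. Then (E) implies
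$$\nabla\cdot u\ge\partial_t\eta+z-C,\qquad[z]_{H^{-1}}\le C\delta.\tag{A.13}$$

**Step 2: oscillations are small.** This step is a quantitative form of the div–curl argument of Murat and Tartar (Tartar, 1979).

Let $\psi\ge0$ belong to $L^2(I;H^1)\cap H^1(I;L^2)$ and vanish outside a compact subset of $\Omega$. Test (A.13) with $\psi$ times a cutoff in time. Let the cutoff increase to $1_I$, keeping its total variation at most $2$. We obtain
$$\frac1\tau\int_I\!\int u\cdot\nabla\psi\le C\Big(\sup_t\|\psi\|_1+[\partial_t\psi]+\delta[\nabla\psi]\Big).\tag{A.14}$$

Set $r=\delta^{2/3}$. Let $\chi$ be a cutoff with values in $[0,1]$, equal to $1$ on $\Omega_{3r}$ and to $0$ outside $\Omega_{2r}$, with $|\nabla\chi|\le1/r$. Then $\int|\nabla\chi|\le C$. Write $N_r*u=\sum_iN_r^i*u_i$, and take
$$\psi=\chi\,\big(r\|u\|_\infty+N_r*u\big)\ge0 .$$

The Fourier transforms of $\partial_jN_r^i$ are $(1-\hat\zeta_r)\xi_i\xi_j/|\xi|^2$, which are bounded by $2$. So convolution with $N_r$ gains one derivative in $L^2$, uniformly in $r$. Using (A.12), we get
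$$|\psi|\le Cr,\qquad[\nabla\psi]\le C,\qquad[\partial_t\psi]\le C\delta^2 .$$
On $\Omega_{2r}$ we have $N_r*\nabla P=P-\zeta_r*P$. Hence (A.11) gives
$$\big[\chi\big(\nabla(N_r*u)-(u-\zeta_r*u)\big)\big]\le C\delta .$$
The part of $\nabla\psi$ containing $\nabla\chi$ has $L^1$ norm at most $Cr$. Thus (A.14) becomes
$$\frac1\tau\int_I\!\int\chi\,u\cdot(u-\zeta_r*u)\le Cr .$$

By Jensen's inequality,
$$2u\cdot(u-\zeta_r*u)\ge|u-\zeta_r*u|^2+|u|^2-\zeta_r*|u|^2 .$$
The integral of the last two terms against $\chi$ is at most $C\|\chi-\zeta_r*\chi\|_1\le Cr$ in absolute value. Therefore $[u-\zeta_r*u]^2_{L^2(\Omega_{3r})}\le Cr$.

By (A.12), for $s,t\in I$,
$$\|\zeta_r*(u(t)-u(s))\|_{L^2(\Omega_{3r})}\le C\tau\delta^2/r=C\delta/r .$$
Let bars on $u$, $P$ and $z$ denote averages over $I$. Including the boundary layer, we conclude that
$$[u-\bar u]\le C(\sqrt r+\delta/r)\le C\delta^{1/3}.\tag{A.15}$$

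**Step 3: rigidity.** Averaging (A.13) in time gives
$$\Delta\bar P\ge z'-C,\qquad z'=\bar z+\nabla\cdot(\nabla\bar P-\bar u),\qquad\|z'\|_{H^{-1}}\le C\delta .$$
Let $P_1\in H_0^1(\Omega)$ solve $\Delta P_1=z'$, and set
$$U=\bar P-P_1+V_1^0,\qquad g_k=V_1^0-V_k^0 .$$
Then $\Delta U\ge-C$ and $\|\nabla^2g_k\|_{\rm op}\le M$. By (A.11) and (A.15),
$$\big\|\min_k|\nabla U-\nabla g_k|\big\|_2+\sum_k\big[\sqrt{q_k}\,(\nabla U-\nabla g_k)\big]\le C\delta^{1/3}.$$
Apply Theorem 1 with $m=M$. It provides a $C$-Lipschitz function $Q$ with $\nabla^2Q\succeq-MI$. By averaging, there is a time $t_1\in I$ at which
$$\sum_k\int|\nabla Q-\nabla g_k|\,d\mu_k(t_1)+\int|\bar q(t_1)-1|\,d\pi\le C\delta^\beta.\tag{A.16}$$

**Step 4: the gap.** The function $H_k=Q-g_k=V_k^0+(Q-V_1^0)$ has Hessian at least $-2MI$. Since $\Omega$ is convex, for almost every $x$ and all $y$,
$$H_k(x)-H_k(y)\le M|x-y|^2+\operatorname{diam}(\Omega)\,|\nabla H_k(x)| .$$
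Let $\boldsymbol\nu$ be feasible. Integrate this inequality against an optimal coupling of $\mu_k(t_1)$ and $\nu_k$, multiply by $p_k$, and sum. The common term contributes $\int(Q-V_1^0)(\bar q(t_1)-1)\,d\pi$. This is $O(\delta^\beta)$, because $Q-V_1^0$ has bounded oscillation and $\bar q-1$ has mean zero. By (A.16),
$$\sum_kp_k\Big[\int V_k^0\,d(\mu_k(t_1)-\nu_k)-MW_2^2(\mu_k(t_1),\nu_k)\Big]\le C\delta^\beta .$$
By (A.10), replacing $t_1$ with $t_0$ costs at most $C\delta$. This proves (i).

**(ii)** Let $\theta=(1+\int_0^T\mathcal R)/T$. Since the gap is bounded, we may assume that $\theta\le1$. As $T\ge1/\theta$, we can divide $[0,T]$ into intervals of a common length $\tau\in[\theta^{-1/5},2\theta^{-1/5}]$. By Markov's inequality, the fraction of these that violate the hypothesis of (i) is at most $\theta\tau^4\le16\theta^{1/5}$. Apply (i) on the remaining intervals. ∎

### A.3.2 Proof of Theorem 3

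**Existence for $\varepsilon>0$.** Let $X$ be the closed affine subspace of $L^2((0,1)\times\Omega)^K$ on which $\sum_kf_k=1$. For $f\in X$, define
$$\tilde f_k=\frac{f_k^+}{\sum_jf_j^+},\qquad\tilde V_k=\frac2{p_k}\int\ell_k(\cdot,y)\tilde f_k(y)\,d\pi(y).$$
At each time, let $P$ be the mean-zero weak solution of the Neumann problem
$$\operatorname{div}_\pi\sum_k\kappa_k\tilde f_k\nabla(\tilde V_k+P)=0 .$$
The coefficient $\sum_k\kappa_k\tilde f_k$ lies between $\min\kappa_k$ and $\max\kappa_k$, so $\|\nabla P(t)\|_2\le C$. Let $q_k$ solve the linear no-flux problem
$$\partial_tq_k=\operatorname{div}_\pi\big(\varepsilon\nabla q_k+\kappa_k\tilde f_k\nabla(\tilde V_k+P)\big)$$
with the given initial data. The sum $\sum_kq_k$ solves a homogeneous heat equation and so equals $1$.

The map $f\mapsto q$ is continuous on $X$, by the elliptic and parabolic energy estimates and dominated convergence. Its range is bounded in $L^2(0,1;H^1)\cap H^1(0,1;(H^1)^*)$, hence relatively compact by the Aubin–Lions lemma. Schauder's theorem gives a fixed point.

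At a fixed point, $\tilde q_k=0$ on $\{q_k<0\}$. Testing with $\min(q_k,0)$ shows that $q_k\ge0$, and so $\tilde q=q$. Repeating the construction on successive unit intervals gives a global solution.

**Admissibility.** Consider any projected flow, and write $J_k=-\kappa_kq_k\nabla(V_k+P)-\varepsilon\nabla q_k$. Test its equation with $\psi\log(q_k+\sigma)$, where $\psi$ is Lipschitz and $\sigma>0$.

Taking $\psi=1$ and $\sigma\to0$ first shows that $\int_0^T\!\int|\nabla q_k|^2/q_k\,d\pi\,dt<\infty$. Thus $J_k=q_kv_k$ with $\|v_k\|_{\mu_k}$ locally square integrable. For general $\psi$, dominated convergence then gives
$$\frac d{dt}\int\psi\eta\,d\pi=\int\nabla\psi\cdot G\,d\pi-\sum_k\int\psi\Big(\nabla V_k\cdot\nabla q_k+\frac{\varepsilon|\nabla q_k|^2}{\kappa_kq_k}\Big)d\pi.\tag{A.17}$$
The pressure has dropped out because $\sum_k\nabla q_k=0$. This proves (E), and we may take $q_{\max}=1$.

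**The residual.** Since $0\le q_k\le1$, integration by parts gives $|\int\nabla V_k\cdot\nabla q_k\,d\pi|\le C$. Taking $\psi=1$ in (A.17), we get
$$\varepsilon\int_s^t\!\int\sum_k\frac{|\nabla q_k|^2}{q_k}\,d\pi\le C(1+t-s).\tag{A.18}$$
Feasibility implies $\int\nabla P\cdot\sum_kJ_k\,d\pi=0$. Therefore
$$\frac d{dt}\Big(F+\varepsilon\int\eta\,d\pi\Big)=\sum_k\int J_k\cdot\Big(\nabla V_k+\nabla P+\frac\varepsilon{\kappa_k}\nabla\log q_k\Big)d\pi=-\sum_k\frac{p_k}{\kappa_k}\|v_k\|_{\mu_k}^2.\tag{A.19}$$
Using $\kappa_k\nabla(V_k+P)=-v_k-\varepsilon\nabla\log q_k$ together with (A.18) and (A.19),
$$\int_s^t\mathcal R\le C\big(F(\boldsymbol\mu(s))-F(\boldsymbol\mu(t))\big)+C'\varepsilon(1+t-s).\tag{A.20}$$
Since $F$ is bounded, Theorem 2(ii) proves part (ii).

**Vanishing viscosity.** By (3) and (A.19), projected flows are $\frac12$-Hölder in $W_2$, uniformly in $\varepsilon$. They take values in the compact set $\mathcal P_{\pi,\mathbf p}$. The Arzelà–Ascoli theorem completes part (i).

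The bound in (ii) passes to the limit by continuity of the gap. By (A.19), $F$ is nonincreasing along the limit.

Fix $\tau\ge1$. Along the limit, $F(\boldsymbol\mu(t))-F(\boldsymbol\mu(t+\tau))\to0$ as $t\to\infty$. For each sufficiently large $t$, (A.20) shows that all sufficiently late members of the approximating sequence satisfy $\int_t^{t+\tau}\mathcal R\le\tau^{-3}$. Theorem 2(i) gives
$$\limsup_{t\to\infty}\operatorname{Gap}(\boldsymbol\mu(t))\le C\tau^{-\beta}.$$
Letting $\tau\to\infty$ proves (iii). ∎

### A.3.3 Proof of Theorem 4

The dissipation estimate follows Han et al. The chain rule for $\mathrm{KL}$ is justified by testing with $\log(\bar q+\sigma)$ as above. It gives
$$\frac d{dt}\mathrm{KL}=\sum_kp_k\langle v_k,s\rangle_{\mu_k}\le-\alpha\mathrm{KL},$$
with equality when $\lambda>0$. Hence $\mathrm{KL}(t)\le e^{-\alpha t}\mathrm{KL}(0)$, where $\mathrm{KL}(0)\le\log q_{\max}$. Also,
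$$\frac d{dt}F=\sum_kp_k\langle\nabla V_k,v_k\rangle_{\mu_k}=-\sum_k\|v_k\|^2_{\mu_k}+\alpha\lambda\,\mathrm{KL}.$$

A density bounded above and below on a bounded convex domain satisfies a logarithmic Sobolev inequality (Bakry, Gentil and Ledoux, 2014). Thus $\mathrm{KL}\le C\sum_kp_k^2\|s\|_{\mu_k}^2$. The formula for $\lambda$ and the Cauchy–Schwarz inequality yield $\lambda\mathrm{KL}\le C(\mathrm{KL}+\sqrt{\mathrm{KL}})$. Consequently
$$\int_0^\infty\sum_k\|v_k\|^2_{\mu_k}\,dt\le C .$$

In the residual, take $P=\lambda\log\max(\bar q,\frac12)$. On $\{\bar q>\frac12\}$ we have $\nabla V_k+\nabla P=-v_k/p_k$. On the complement, $\nabla P=0$ almost everywhere and $\sum_kq_k|\nabla V_k|^2\le C(\bar q-1)^2$. Finally, $\bar q\le q_{\max}$ implies $\int(\bar q-1)^2d\pi\le C\,\mathrm{KL}$.

Therefore $\int_0^\infty\mathcal R\le C$. Theorem 2(ii) gives the rate. Applying Theorem 2(i) to $[t,t+\tau]$, with $t\to\infty$ and then $\tau\to\infty$, gives the limit. ∎

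## A.4 Proofs of Section 6

**Proof of Corollary 1.** Here $F$ is linear and $M=0$, so $\operatorname{Gap}=F-\min F$ on the feasible set. By (A.19), $F(\boldsymbol\mu(T))\le F(\boldsymbol\mu(t))+C\varepsilon$ for $t\le T$. Averaging over $t$ and applying Theorem 3 bounds $F(\boldsymbol\mu(T))-\min F$.

Apply Proposition 1(ii) to a minimizer. It gives cells $S_k=\{e_k=0\}$, where
$$e_k(x)=|x-y_k|^2-c_k-\min_j\big(|x-y_j|^2-c_j\big)$$
for suitable constants $c_k$. Every feasible $\boldsymbol\mu$ satisfies
$$F(\boldsymbol\mu)-\min F=\sum_k\int e_kq_k\,d\pi .$$
Since the sites are distinct, $\pi(0<e_k<\theta)\le C\theta$ for all $\theta>0$. Hence
$$\sum_k\|q_k-1_{S_k}\|_{L^1(\pi)}=2\sum_k\int_{\Omega\setminus S_k}q_k\,d\pi\le C\theta+\frac{2(F(\boldsymbol\mu)-\min F)}{\theta}.$$
Optimizing over $\theta$ gives the stated bound. It also shows that $(S_k)$ is the only decomposition with zero gap. ∎

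**Proof of Corollary 2.** Up to a constant, $V_k(x)=2\langle x-m_k,W(x-m_k)\rangle$. The difference $V_j-V_k$ is constant exactly when $Wm_j=Wm_k$. The claims follow from Proposition 1(ii) and the last paragraph of its proof. ∎

**Proof of Corollary 3.** The potentials are real analytic on $(0,\infty)$. In the variables $x=e^s$ and $y=e^t$, the kernel is $\frac14-\frac14\operatorname{sech}^2\frac{s-t}2$.

Suppose that $V_j'-V_k'$ has infinitely many zeros in $\bar\Omega$. Then $V_j-V_k$ is constant on $(0,\infty)$, and letting $x\to\infty$ shows that the constant is zero. The Fourier transform of $\operatorname{sech}^2$ has no real zeros, so $\mu_j=\mu_k$.

Merge identical leagues. After removing finitely many points from $\Omega$, the functions $-V_k'$ of the merged leagues are strictly ordered on each remaining interval.

Let $P$ be the semiconvex pressure from Proposition 1(i). Its right derivative is right-continuous, has left limits, and jumps only upward. It equals one of the functions $-V_k'$ almost everywhere, and hence everywhere by right-continuity. On each remaining interval it therefore passes through these functions in increasing order, using each on at most one subinterval. By (1), league $k$ is concentrated on the subintervals where $P'=-V_k'$. Feasibility forces it to fill them. ∎
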